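# Sharp Performance Guarantees for Chordal Initialization in Rotation Averaging on Lattice Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Chordal initialization fixes one anchor, solves a linear least-squares problem, and rounds the solution to rotations. It is the standard starting point for rotation averaging and for the orientations in pose-graph SLAM. We determine its error, up to constant factors, on networks that contain a nearest-neighbor lattice ball around the anchor. The ball carries independent Langevin noise of sufficiently large concentration $\kappa$ and has radius $N\ge\sqrt\kappa\log^2\kappa$. The rest of the network is arbitrary. For poses $x\neq0$ with $|x|\le(1-\delta)N$, the mean squared error has order
$$\frac1\kappa+\frac{\log(2+|x|)}{\kappa^{3/2}}\ \text{ on }\mathbb Z^3,\qquad \frac{\log\kappa}{\kappa}+\frac{|x|^{1/2}}{\kappa^{5/4}}\ \text{ on }\mathbb Z^2\ \ (|x|\ge\sqrt\kappa),$$
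as long as these quantities are below a constant. The largest mean squared error among these poses therefore vanishes as $\kappa\to\infty$ if and only if $\log N=o(\kappa^{3/2})$ in three dimensions, and if and only if $N=o(\kappa^{5/2})$ in two. In comparison, the spectral-gap guarantee for spectral initialization is informative on lattice maps only up to size $\kappa^{1/4}$.

## 1 Introduction

Rotation averaging and pose-graph simultaneous localization and mapping (SLAM) are nonconvex problems that are usually solved by local search, so the outcome depends on the initial guess. Doherty, Rosen and Leonard [13] asked which features of a problem decide whether an initializer can be trusted. For a spectral initializer they gave an answer in terms of the ratio of the noise to the algebraic connectivity of the network.

Two things are missing from that answer. First, large maps have very small algebraic connectivity. On a cubic lattice of side $N$ with noise concentration $\kappa$, the bound of [13] on the error per pose is at least of order $N^2/\sqrt\kappa$. Second, it does not cover *chordal initialization* [21, 9], the method most often used in practice. In the experiments of [13], this method attains a lower cost than the rotation-only spectral method on three of four benchmarks.

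In this work we find the order of the error of chordal initialization on lattice maps, with matching upper and lower bounds. We assume that the anchor is the center of a sufficiently large lattice ball with independent, identically distributed, low noise. We consider poses outside a boundary layer of that ball.

In three dimensions the method attains the Cramér–Rao order $1/\kappa$ out to distance $\exp(\sqrt\kappa)$. It remains accurate until the distance is exponential in $\kappa^{3/2}$, and at that scale its error reaches a constant. In two dimensions the corresponding distance is $\kappa^{5/2}$. At these distances the unrounded solution is exponentially small, so it is nowhere near the ground truth. We show that it is nevertheless close to a *positive multiple* of the ground truth, which is all that rounding needs.

Section 2 reviews related work. Sections 3 and 4 describe the model and the algorithm, and Section 5 states the results. The proofs are in the appendices.

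## 2 Related work

Chordal initialization is due to Martinec and Pajdla [21]. Carlone et al. [9] established its practical value for SLAM. Holmes et al. [15] recently extended it to other Lie groups. They observe that its quality depends on the choice of anchor, and leave a theory of this effect open. Our results quantify the dependence on distance from the anchor for rotations on lattices. We know of no earlier matching error bounds for this method on networks with a vanishing spectral gap.

The guarantees of [13] hold on every connected network and are governed by the spectral gap, as are the recent landscape results of Ding et al. [12]. Sharper results for spectral estimators concern complete or Erdős–Rényi graphs [20, 24]. Cramér–Rao bounds are governed by effective resistance [5].

The closest work on lattices is that of Abbe et al. [1]. They recover relative rotations at all distances in three or more dimensions, by averaging products of measurements over a specially designed law on directed paths. Chordal initialization also averages over paths, but these are ordinary random walks that reuse edges, and their contributions cancel almost entirely. Our lower bound shows that it does not share the size independence of their estimator.

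Describing a decaying Green function by directed paths is an old idea in physics; see Kardar [17]. Our thresholds match the intermediate-disorder scales of directed polymers [2, 8]. Undirected polymers with positive weights are treated in [16]. Those results do not apply to our matrix-valued weights.

We use several established techniques:

- polynomial finite-range decompositions [3];
- correctors [22] and annealed gradient bounds [11];
- Combes–Thomas estimates [10];
- Bourgain's expansion of an averaged inverse [6, 18];
- Ornstein–Zernike analysis [7];
- sensitivity estimates in the style of [14].

The main additions are Lipschitz bounds valid for every noise realization (Lemma 6) and a decoupling argument that closes the moment estimates (Lemma 11).

## 3 Preliminaries and formulation

### 3.1 Notation and preliminaries

**Linear algebra.** We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a $d\times d$ matrix, and $\langle A,B\rangle=\operatorname{tr}A^{\mathsf T}B$. On the lattice, $\|\cdot\|$ is the $\ell^2$ or operator norm, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Let $\Pi(Z)$ be a nearest point of $\mathrm{SO}(d)$ to $Z$. It is unchanged by positive scaling of $Z$, and
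$$|\Pi(Z)-I|\le2|Z-I|,\qquad \Pi(Z)=I+\tfrac12(Z-Z^{\mathsf T})+O(|Z-I|^2).\tag{1}$$
The first bound is [13, Lemma 3]. The second is the expansion of the polar factor.

**Probability.** $\mathrm{Langevin}(I,\kappa)$ has density proportional to $\exp(\kappa\operatorname{tr}R)$ with respect to Haar measure. We write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$.

**Constants.** Fix a rotation dimension $d\ge2$, a lattice dimension $D\in\{2,3\}$ and a margin $\delta\in(0,1)$. Positive constants $c,C,\kappa_0$ depend only on these. The symbol $\asymp$ means equality up to such constants, and $o(1)$ refers to $\kappa\to\infty$. Put
$$r=\begin{cases}\log\kappa,&D=2,\\1,&D=3,\end{cases}\qquad \mu=\frac{(D-1)(d-1)}{2\kappa}.$$

### 3.2 Problem formulation

Let $(\mathcal V,\mathcal E)$ be a finite connected graph with weights $\kappa_{ij}>0$, unknown rotations $\underline R_i$ and measurements $\tilde R_{ij}\in\mathrm{SO}(d)$. The anchor is the vertex $0$, and we fix the gauge by $\underline R_0=I$.

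**Definition (lattice patch).** The network has a *lattice patch of radius $N$* if the following hold.

1. The ball $B_N=\{x\in\mathbb Z^D:|x|\le N\}$ is contained in $\mathcal V$ and induces the nearest-neighbor graph.
2. Vertices of $B_{N-1}$ have no other neighbors.
3. Edges in $B_N$ have weight $\kappa$, and $\tilde R_{ij}=\underline R_i^{\mathsf T}\underline R_jR^\epsilon_{ij}$ with independent $R^\epsilon_{ij}\sim\mathrm{Langevin}(I,\kappa)$.

All other measurements are arbitrary, provided they are independent of the noise in the patch.

An example is the Cube dataset of [13] with all loop closures present and a central anchor.

## 4 The chordal method for initialization

**Problem 1 (chordal relaxation).**
$$\min_{X_i\in\mathbb R^{d\times d}}\ \sum_{(i,j)\in\mathcal E}\kappa_{ij}|X_j-X_i\tilde R_{ij}|^2\quad\text{subject to }X_0=I.$$

**Algorithm 1.** Solve Problem 1 and return $R^{(0)}_i=\Pi(X_i)$.

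The same step supplies the orientations in chordal initialization for pose-graph SLAM.

Substitute $X_i=Y_i^{\mathsf T}\underline R_i$ and $U_{ij}=\underline R_i\tilde R_{ij}\underline R_j^{\mathsf T}$, with $U_{ji}=U_{ij}^{\mathsf T}$. In the patch the $U_{ij}$ are independent $\mathrm{Langevin}(I,\kappa)$ matrices. The normal equations become
$$Y_0=I,\qquad\sum_{j\sim i}\kappa_{ij}(Y_i-U_{ij}Y_j)=0\quad(i\ne0),\tag{2}$$
and $|R_i^{(0)}-\underline R_i|=|\Pi(Y_i)-I|$. The operator norm of $Y_i$ is subharmonic away from $0$. It therefore obeys the maximum principle and is at most $1$.

The following picture is a guide only and is not used in the proofs. By (2), $Y_x$ is the average product of the $U_{ij}$ along a random walk from $x$ to the anchor. Cancellation between paths acts like killing at rate $\mu$. The paths that matter then stay in a tube, whose cross-section at distance $\rho$ from the nearer endpoint is $(\rho\sqrt\kappa)^{(D-1)/2}$. The error is set by the electrical resistance of this tube, divided by $\kappa$.

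## 5 Main results

Throughout this section we assume that $\kappa\ge\kappa_0$, that the network has a lattice patch of radius $N\ge\sqrt\kappa\log^2\kappa$, and that $|x|\le(1-\delta)N$. Define
$$\varepsilon(\rho)=\begin{cases}\kappa^{-1}\log\kappa+\kappa^{-5/4}\rho^{1/2},&D=2,\\[2pt]\kappa^{-1}+\kappa^{-3/2}\log(2+\rho),&D=3,\end{cases}$$
and write $\varepsilon=\varepsilon(|x|)$. We first describe the solution before rounding.

**Lemma 1 (the unrounded solution).** There are deterministic numbers $s(x)>0$ with $\log s(x)=-(1+o(1))\sqrt\mu\,|x|+O(\log\kappa)$ such that, for $0<u\le c/\sqrt\varepsilon$,
$$\mathbb P\big(|X_x/s(x)-\underline R_x|>u\sqrt\varepsilon\big)\le Ce^{-cu}.$$

Rounding removes the factor $s(x)$ and gives the guarantee.

**Theorem 2 (error of chordal initialization).** For all $u>0$,
$$\mathbb P\big(|R_x^{(0)}-\underline R_x|>u\sqrt\varepsilon\big)\le Ce^{-cu}.$$
In particular, $\mathbb E|R_x^{(0)}-\underline R_x|^2\le C\varepsilon$.

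Both terms of $\varepsilon$ are necessary.

**Theorem 3 (matching lower bound).** Suppose $\varepsilon\le c$. Suppose also that $x\ne0$ if $D=3$, and that $|x|\ge\sqrt\kappa$ if $D=2$. Then
$$\mathbb E|R_x^{(0)}-\underline R_x|^2\ge c\,\varepsilon .$$

**Corollary 4 (thresholds).** Take all maxima over $|x|\le(1-\delta)N$.

1. As $\kappa\to\infty$, $\max_x\mathbb E|R_x^{(0)}-\underline R_x|^2\to0$ if and only if $\log N=o(\kappa^{3/2})$ for $D=3$, and if and only if $N=o(\kappa^{5/2})$ for $D=2$.
2. If $D=3$ and $\log N\le\sqrt\kappa$, each of these poses other than the anchor has mean squared error $\asymp1/\kappa$.
3. With probability at least $1-1/N$, $\ \max_x|R_x^{(0)}-\underline R_x|\le C\sqrt{\varepsilon(N)}\,\log N$.

The order in part 2 is that of the Cramér–Rao bound, since effective resistances in a three-dimensional patch are of constant order. The guarantees do not depend on the size or connectivity of the rest of the network, or on outliers there.

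Lemma 1 also has a numerical consequence. The blocks of $X$ shrink exponentially with distance, so a linear solver must compute each block to small *relative* error. A small global residual does not ensure this.

## 6 Conclusion

We have determined the error of chordal initialization in the interior of a low-noise lattice patch, and the map size at which the worst-pose error stops being small. In three dimensions this size is exponential in $\kappa^{3/2}$, far beyond the reach of spectral-gap bounds.

The constants are not explicit. We do not treat the boundary layer, randomly missing loop closures, translation estimates, or convergence of the subsequent local search. Beyond the threshold, Corollary 4 shows that some pose has error bounded away from zero; it does not show this for every distant pose.

## Appendix A. Structure of the connection Laplacian

In Appendices A and B, $(U_e)$ is an independent $\mathrm{Langevin}(I,\kappa)$ family on all positively oriented edges $e=(i,j)$ of $\mathbb Z^D$. Its law is invariant under lattice symmetries, and under conjugating any $U_e$ by a fixed element of $\mathrm O(d)$. Hence the expected kernels below are scalar, symmetric convolution kernels.

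Put $(\nabla h)_e=U_eh_j-h_i$ and $H=\nabla^{\mathsf T}\nabla$, so that $0\preceq H\preceq4D$. The operators $\nabla_0,H_0$ correspond to $U\equiv I$, and $\mathbf e_x$ is the inclusion of $\mathbb R^d$ at site $x$. Primes mark objects built from a second configuration $U'$, and $\|U-U'\|^2=\sum_e|U_e-U'_e|^2$.

### A.1 Concentration

Let $A_e=\frac12(U_e-U_e^{\mathsf T})$. Then $\mathbb EA_e=0$, and Laplace's method gives, for fixed $p$,
$$\|A_e\|_p=O(\kappa^{-1/2}),\quad \|U_e-I-A_e\|_p=O(\kappa^{-1}),\quad \mathbb EA_e^{\mathsf T}A_e=(1+o(1))\tfrac{d-1}{2\kappa}I.\tag{3}$$

**Lemma 5.** If $Z(U)$ is real, $1$-Lipschitz, and depends on at most $\kappa^2$ edges, then $\mathbb P(|Z-\mathbb EZ|>u)\le Ce^{-c\kappa u^2}$. Hence $\|Z-\mathbb EZ\|_p\le C\sqrt{p/\kappa}$.

*Proof.* Condition the Langevin law on the image under $\exp$ of a small fixed ball of skew matrices. In exponential coordinates the conditioned law is $c\kappa$-strongly log-concave, and $\exp$ is $1$-Lipschitz. Products of such laws satisfy Gaussian concentration with variance proxy $C/\kappa$ [19]. So the claim holds for the conditioned family $U^\circ$.

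Couple $U$ and $U^\circ$ so that they differ on each edge independently, with probability at most $e^{-c\kappa}$. The number $J$ of disagreements satisfies $\mathbb P(J\ge j)\le(\kappa^2e^{-c\kappa})^j\le e^{-c\kappa j/2}$. Since $|Z(U)-Z(U^\circ)|\le2\sqrt{dJ}$, the claim follows. ∎

### A.2 Polynomials of the connection Laplacian

Let $1\le n\le\sqrt\kappa$. A polynomial $\varphi(\lambda)$ of degree at most $Cn$ is *admissible at scale $n$* if, writing $t=n^2\lambda$, we have for $0\le\lambda\le5D$
$$\varphi=(1+t)^{-2}f(t),\qquad|f|\le C(1+t)^{-1},\qquad|df/dt|\le C(1+t)^{-3/2}.$$
With $\lambda=8D\sin^2(u/2)$, define
$$q_n(\lambda)=\Big(\frac{\sin(nu/2)}{n\sin(u/2)}\Big)^6,\qquad\varphi_n=\frac{q_n-q_{2n}}{n^2\lambda},\qquad\varphi_n^*=\frac{q_n(1-q_n)}{n^2\lambda}.$$
These are polynomials in $\lambda$, and all three are admissible. For $t\ge1$ this follows from $|q_n|\le Ct^{-3}$ and $|dq_n/dt|\le Ct^{-7/2}$. For $t\le1$, Markov's polynomial inequality on $[0,8D]$ bounds the first two $t$-derivatives of $q_n$.

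**Lemma 6.** Let $\varphi$ be admissible at scale $n$. For all configurations $U,U'$:

- (a) $|\varphi(H)(x,y)|\le Cn^{-D}$. This entry vanishes for $|x-y|>Cn$, and depends only on edges within $Cn$ of $x$.
- (b) $\|\varphi(H)-\varphi(H')\|_{\rm HS}\le Cn^{1-D/2}\|U-U'\|$.
- (c) $|\varphi(H)(x,y)-\varphi(H')(x,y)|\le C\sqrt r\,n^{-D}\|U-U'\|$.

*Proof.* Let $K=(1+n^2H)^{-1}$. Expanding in paths shows that the operator norm of $K(x,y)$ is at most the scalar kernel $K_0(x,y)$ of $(1+n^2H_0)^{-1}$. Since $D\le3$, Fourier inversion gives
$$\sum_yK_0(x,y)=1,\qquad\sum_yK_0(x,y)^2\le Cn^{-D},\qquad K_0(x,y)\le Crn^{-2}.\tag{4}$$

(a) Use $\varphi(H)=Kf(n^2H)K$, the bounds (4), and the degree bound.

(b) Let $w$ be $f$ or $(1+t)^{-2}f$. For $t\ge t'$, its divided difference satisfies
$$|w[t,t']|\le C(1+t)^{-1}(1+t')^{-1/2}.$$
To see this, use the mean value theorem if $1+t\le2(1+t')$, and integrate the derivative otherwise. Consequently $\sqrt t\,(1+t')|w[t,t']|\le C$ for all $t,t'$.

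The difference $w(n^2H)-w(n^2H')$ is the double operator integral of $n^2(H-H')$ with multiplier $w[t,t']$. A multiplier bounded by $C$ increases Hilbert–Schmidt norms by at most the factor $C$ [4]. With $\mathsf D=\nabla-\nabla'$ we have
$$H-H'=\nabla^{\mathsf T}\mathsf D+\mathsf D^{\mathsf T}\nabla'.\tag{5}$$
The polar decomposition $\nabla=\mathsf UH^{1/2}$ gives
$$n^2\nabla^{\mathsf T}\mathsf D=(n^2H)^{1/2}\,[\,n\mathsf U^{\mathsf T}\mathsf DK'\,]\,(1+n^2H').$$
By (4), the bracket has Hilbert–Schmidt norm at most $Cn^{1-D/2}\|U-U'\|$. The other term of (5) is handled symmetrically. This proves (b), and the same bound for $f$.

(c) Expand the difference of the products $KfK$ one factor at a time. By (b), (4) and $n^{1-D/2}\le1$, it suffices to show
$$\|(K-K')\mathbf e_x\|\le C\sqrt r\,n^{-D/2}\|U-U'\|.\tag{6}$$
Let $h$ be $K$ applied to a unit vector, and let $h'=K'\mathbf e_xv$ with $|v|=1$. Then
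$$\sup|h|\le Cn^{-D/2},\qquad\|Hh\|\le n^{-2},\qquad\|\nabla'h'\|^2\le Crn^{-4}.$$
Also $|h'|\le k:=K_0(\cdot,x)$. Multiply the identity
$$\sum_{i\sim j}|U_{ji}h_i-h_j|^2=2h_j\cdot(Hh)_j-(H_0|h|^2)_j$$
by $k_j$ and sum over $j$. Since $-H_0k\le n^{-2}k$,
$$\sum_{e=(i,j)}k_j|(\nabla h)_e|^2\le2\sup|h|\,\|k\|\,\|Hh\|+n^{-2}\sup|h|^2\le Cn^{-2-D}.$$
We also have $|h'|^2\le Crn^{-2}k$. Both terms of (5) therefore contribute at most $C\sqrt r\,n^{-2-D/2}\|U-U'\|$ to $|\langle h,(H-H')h'\rangle|$. Now (6) follows from $K-K'=-n^2K(H-H')K'$. ∎

Write $\mathbb E\varphi(H)(x,y)=\bar\varphi(x-y)I$. Lemmas 5 and 6 give
$$\|\varphi(H)(x,y)-\bar\varphi(x-y)I\|_p\le C\sqrt{pr/\kappa}\;n^{-D}.\tag{7}$$

### A.3 The effective mass

**Lemma 7.** Uniformly over admissible $\varphi$ and $n\le\sqrt\kappa$,
$$\sup_x|\bar\varphi(x)-\varphi(H_0+\mu)(x,0)|=o(n^{-D}).$$
Moreover, both kernels change by at most $Cn^{-D-1}$ across an edge.

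*Proof.* **Regularity.** Write $\nabla\varphi(H)\mathbf e_0=\nabla K^2f\mathbf e_0$, where $\|f\mathbf e_0\|\le C\|K\mathbf e_0\|\le Cn^{-D/2}$. Consider the rows of $\nabla K^2$ indexed by the $D$ edges leaving a site. By stationarity, their expected squared norms sum to
$$\mathbb E\operatorname{tr}(HK^4)(0,0)\le n^{-2}\,\mathbb E\operatorname{tr}K^2(0,0)\le Cn^{-2-D}.$$
Thus $\mathbb E|(\nabla\varphi(H)\mathbf e_0)_e|\le Cn^{-1-D}$. Replacing $\nabla$ by $\nabla_0$ costs $C\kappa^{-1/2}n^{-D}\le Cn^{-1-D}$. The bound for $\varphi(H_0+\mu)$ follows from Fourier inversion.

After rescaling by $n$, both kernels are bounded and equicontinuous, with bounded support. It therefore suffices to compare their Fourier transforms along sequences of frequencies $\vartheta$ with $n|\vartheta|$ bounded.

**Reduction to a resolvent.** Consider fields of the form $e^{i\vartheta\cdot x}$ times a stationary field, with inner product $\mathbb E\,\bar h_0\cdot h'_0$. Let $\psi_x=e^{i\vartheta\cdot x}v$ with $|v|=1$, so that $H_0\psi=\lambda\psi$ for some $\lambda=O(n^{-2})$. Fix $s>0$, and put $z=s/n^2$ and $h=z(H+z)^{-1}\psi$. Then $|h_x|\le1$ and $\|\nabla h\|^2\le z$. We claim that
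$$(\lambda+\mu+z)\langle\psi,h\rangle=z+o(n^{-2}).\tag{8}$$
Given (8) for every $s$, the spectral measure of $n^2H$ at $\psi$ approaches the point mass at $n^2(\lambda+\mu)$, because their Stieltjes transforms agree asymptotically. Integrating $\varphi$ against it proves the lemma.

Put $\sigma=\kappa^{-1/2}$. If $n\sigma\to0$, test the equation for $h$ against $\psi$. Replacing $\nabla$ by $\nabla_0$ costs $O(\sigma/n)$, and (8) follows. So assume $n\asymp1/\sigma$.

**A corrector.** Let $J=A-\nabla_0H_0^{-1}\nabla_0^{\mathsf T}A$, defined as a bounded Fourier multiplier applied to $A$. Then $\nabla_0^{\mathsf T}J=0$. The symbol of the multiplier has trace $D-1$. Summing over the $D$ edges leaving a site, (3) gives
$$\mathbb E\sum_eA_e^{\mathsf T}J_e=(1+o(1))\mu I.$$
Given $\epsilon>0$, approximate the multiplier in $L^2$. This yields a stationary field $\Phi$, a finite linear combination of the $A_e$ with coefficients independent of $\kappa$, such that $\|A+\nabla_0\Phi-J\|_2\le\epsilon\sigma$.

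Test the equation for $h$ against $\Psi=(I+\Phi)\psi$. In $L^2$, on an edge $e=(i,j)$,
$$\nabla\Psi=\nabla_0\psi+J_e\psi_i+O(\epsilon\sigma)+O_\epsilon(\sigma^2),\qquad\nabla h=\nabla_0h+A_eh_j+O(\sigma^2).$$
Hence, up to $O(\epsilon\sigma^2)+O_\epsilon(\sigma^3)$,
$$\langle\nabla\Psi,\nabla h\rangle=\lambda\langle\psi,h\rangle+\langle\nabla_0\psi,Ah\rangle+\langle\nabla_0^{\mathsf T}(J\psi),h\rangle+\langle J\psi,Ah\rangle.$$

Since $\nabla_0^{\mathsf T}J=0$, the last three terms together have the form $\langle\Xi\psi,h\rangle$. Here $\Xi$ is a stationary matrix field of size $O(\sigma^2)$ with mean $\mu I+o(\sigma^2)$. Replacing $J$ by $A+\nabla_0\Phi$ makes $\Xi$ finitely dependent, at a cost $O(\epsilon\sigma^2)$.

The stationary factor of $h$ changes by $O(|x|\sigma)$ in $L^2$ under a shift by $x$. Averaging over shifts in a box of side $M$ therefore replaces $\Xi$ by its mean, with error $O_\epsilon(\sigma^2M^{-D/2}+M\sigma^3)$. Finally,
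$$\langle\nabla\Psi,\nabla h\rangle=z\langle\Psi,\psi-h\rangle=z-z\langle\psi,h\rangle+O_\epsilon(\sigma^3).$$
Letting $\kappa\to\infty$, then $M\to\infty$, then $\epsilon\to0$ proves (8). ∎

## Appendix B. Analysis of the chordal relaxation

### B.1 A coarse-grained Green function

The polynomial $q_n(t/n^2)$ converges to $q_\infty(t)=\operatorname{sinc}^6\sqrt{t/8D}$, where $\operatorname{sinc}u=(\sin u)/u$. Fix a small $m_0>0$ such that $|1-q_\infty(t)|\asymp\min(1,|t|)$ whenever $|\operatorname{Im}\sqrt t|\le3m_0$.

Let $\ell$ be the power of two for which $m:=\ell\sqrt\mu\in(m_0/2,m_0]$. Thus $\ell\asymp\sqrt\kappa$. Put
$$\alpha=\delta m_0/100,\qquad T=q_\ell(H),\qquad\bar T=\mathbb ET,\qquad\varphi_*=\varphi^*_\ell.$$
Partition $\mathbb Z^D$ into *blocks* of side $\ell$, indexed by $b\in\mathbb Z^D$, with projections $\mathbf 1_b$. Assign each edge to the block of its first endpoint. *Near* means within a bounded number of blocks.

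The *symbol* of a convolution kernel $k$ is $\hat k(\zeta)=\sum_xk(x)e^{\zeta\cdot x/\ell}$. We consider it for $|\operatorname{Re}\zeta|\le2m$ and $\operatorname{Im}\zeta\in[-\pi\ell,\pi\ell]^D$. By Lemma 7, the symbol of $\bar T$ differs by a uniform $o(1)$ from
$$a_0(\zeta)=q_\infty(m^2-\zeta\cdot\zeta).$$
For large $\operatorname{Im}\zeta$ both are small, the former by summation by parts. Since $|\operatorname{Im}\sqrt{m^2-\zeta\cdot\zeta}|\le|\operatorname{Re}\zeta|$,
$$|1-a_0(\zeta)|\asymp\min(1,|m^2-\zeta\cdot\zeta|).\tag{9}$$

We now truncate the fluctuation of $T$. Let $\eta>0$ be a small constant, chosen after $\alpha$. Let $w_x$ be the Hilbert–Schmidt norm of the rows of $T-\bar T$ indexed by $x+[-\ell,\ell]^D$. Define
$$\chi_x=\min(1,\eta/w_x),\qquad V(x,y)=\chi_x(T-\bar T)(x,y),\qquad G=(1-\bar T-V)^{-1},\qquad\Gamma=G-1.$$
These objects do not depend on the position of the block partition.

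**Lemma 8.**

- (a) $V$ has range $C\ell$, and its row $x$ depends only on edges near $x$. Also $\|\mathbf 1_bV\|\le\eta$, $\ |V(x,y)|\le C\ell^{-D}$, and $\|V(x,y)\|_2\le C\sqrt{r/\kappa}\,\ell^{-D}$.
- (b) $\|\mathbf 1_b(V-V')\|\le C\ell^{1-D/2}\|U-U'\|$ and $|(V-V')(x,y)|\le C\sqrt r\,\ell^{-D}\|U-U'\|$.
- (c) $\mathbb P(w_x>\eta/2)\le Ce^{-c\kappa^{D/2}}$.
- (d) For every configuration, and also after deleting any rows of $V$,
$$\|\mathbf 1_bG\mathbf 1_{b'}\|\le Ce^{-(m-\alpha)|b-b'|},\qquad|\Gamma(x,y)|\le C\ell^{-D}e^{-(m-\alpha)|x-y|/\ell}.$$

*Proof.* If $x\in b$, then $w_x\ge\|\mathbf 1_b(T-\bar T)\|_{\rm HS}$. Together with Lemma 6 and (7), this gives (a).

By Lemma 6(b), $w_x$ and $\chi_x$ have Lipschitz constant $C\ell^{1-D/2}$, which gives (b). By (7), $\mathbb Ew_x^2\le Cr/\kappa$. Lemma 5 then gives (c), since $\kappa\ell^{D-2}\asymp\kappa^{D/2}$.

For (d), conjugate by $e^{\xi\cdot x/\ell}$ with $|\xi|=m-\alpha$. By (9), the conjugate of $\bar G=(1-\bar T)^{-1}$ has bounded norm. The conjugate of $V$ has norm at most $C\eta$. Neither constant depends on $\eta$, so the Neumann series converges for small $\eta$. Optimizing the direction of $\xi$ gives the first bound. The second follows from $\Gamma=(\bar T+V)+(\bar T+V)G(\bar T+V)$. ∎

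### B.2 The mean

**Lemma 9.** We have $\mathbb EG=(1-\bar T-\Sigma)^{-1}$, where $\Sigma$ is a scalar convolution kernel with $|\Sigma(x)|\le o(1)\,\ell^{-D}e^{-5m|x|/(2\ell)}$.

*Proof.* View $\mathbb E$ as an orthogonal projection on square-integrable $\ell^2$-valued random variables, and put $\mathbb E^\perp=1-\mathbb E$. The Schur complement formula gives
$$\Sigma=\sum_{k\ge1}\mathbb E\,V(\mathbb E^\perp\bar GV)^{k-1}\,\mathbb E.$$
Expand the $k$ factors $V$ into pieces $\mathbf 1_{b_1}V,\dots,\mathbf 1_{b_k}V$.

Suppose that for some $j$, no block among $b_1,\dots,b_j$ is near a block among $b_{j+1},\dots,b_k$. The two groups of factors are then independent, and the $\mathbb E^\perp$ between them makes the term vanish.

For a nonvanishing term, project the polygon $b_1,\dots,b_k$ onto the line through its endpoints. Consider a level between the endpoints that is not near any projected vertex. It is crossed an odd number of times, and a single crossing would separate the blocks as above. So it is crossed at least three times, and
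$$\sum_j|b_{j+1}-b_j|\ge3|b_k-b_1|-Ck.$$

Use Lemma 8(d) for each $\bar G$, and the bound $\eta$ for each interior $V$. The first row contributes $C\ell^{-D/2}$, and the last column contributes $C\sqrt{r/\kappa}\,\ell^{-D/2}$ in $L^2$. Reserve $\alpha$ of the decay rate for summing over the blocks. The terms with a given $k\ge2$ then contribute at most
$$C\sqrt{r/\kappa}\;\ell^{-D}(C\eta)^{k-2}e^{-3(m-2\alpha)|x|/\ell}.$$
This is summable for small $\eta$. The term $k=1$ is covered by Lemma 8(a). ∎

Let $\gamma$ be the scalar kernel of $\mathbb E\Gamma$. Since $q_1=1$, summing over powers of two gives
$$S:=\frac{1-q_\ell}{\lambda}=\sum_{n<\ell}n^2\varphi_n.$$
Define
$$\mathbf F=S(H)+\ell^2(1+\Gamma)\varphi_*(H),\qquad g=\sum_{n<\ell}n^2\bar\varphi_n+\ell^2(\bar\varphi_*+\gamma*\bar\varphi_*).\tag{10}$$
Let $C_0n$ bound the range of the admissible kernels at scale $n$.

**Lemma 10.** There is a norm $\tau$ on $\mathbb R^D$ such that $\tau-m|\cdot|$ is $o(1)$-Lipschitz and $\tau-\frac m2|\cdot|$ is convex. With $\omega(v)=(1+|v|)^{-(D-1)/2}e^{-\tau(v)}$,
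$$|\gamma(x)|\le C\ell^{-D}\omega(x/\ell),\qquad g(x)\asymp\ell^{2-D}\omega(x/\ell)+\sum_{n<\ell:\ |x|\le C_0n}n^{2-D}.\tag{11}$$

*Proof.* Let $a$ be the symbol of $\bar T+\Sigma$. By Lemma 9, $a-a_0\to0$ uniformly. By Cauchy's estimates the same holds for derivatives in the interior of the domain. The real set $\{a\le1\}$ is therefore a $C^3$-small perturbation of the ball of radius $m$. Its support function $\tau$ has the stated properties.

Let $B$ be $a^2$, or $a$ times the symbol of $\bar\varphi_*$. The kernel $k$ with symbol $B/(1-a)$ is, respectively, $\gamma-\bar T-\Sigma$ or $\gamma*\bar\varphi_*$. By Parseval, $\int|B(\xi+i\vartheta)|\,d\vartheta\le C$ for $|\xi|\le2m$.

Let $v=x/\ell$ be large. By symmetry, assume $v_1=\max_j|v_j|$. Choose a real $\xi$ with $a(\xi)=1$ and $\xi\cdot v=\tau(v)$. Then $\xi=mv/|v|+o(1)$, so its transverse part satisfies $|\xi_\perp|\le0.85m$. By (9),
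$$\ell^Dk(x)=(2\pi)^{-D}\int\frac{B(\zeta)e^{-\zeta\cdot v}}{1-a(\zeta)}\,d\vartheta,\qquad\zeta=(0,\xi_\perp)+i\vartheta.$$
Fix a small $\rho>0$, and shift $\operatorname{Re}\zeta_1$ to the right using periodicity.

- If $|\vartheta_\perp|>\rho$, shift to $\xi_1+c$. Along the way $\operatorname{Re}(m^2-\zeta\cdot\zeta)\ge\rho^2/2$, so no pole is met.
- If $|\vartheta_\perp|\le\rho$, shift to $\xi_1+m/2$. By (9) and Rouché's theorem, exactly one simple pole is met. It lies at $\zeta_1=z(\zeta_\perp)=\sqrt{m^2-\zeta_\perp\cdot\zeta_\perp}+o(1)$.

The shifted integrals are $O(e^{-\tau(v)-c|v|})$. The residue contributes
$$(2\pi)^{1-D}\int_{|\vartheta_\perp|\le\rho}\frac{B}{\partial_1a}\,e^{-v_1z(\zeta_\perp)-v_\perp\cdot\zeta_\perp}\,d\vartheta_\perp.$$
By the choice of $\xi$, the exponent is stationary at $\vartheta_\perp=0$, with value $-\tau(v)$. Its Hessian there is real, negative definite, and of order $v_1$. The amplitude there is real and $\asymp1$, since $B(\xi)$ is $1$ or $-\frac{dq_\infty}{dt}(0)+o(1)>0$.

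Laplace's method now gives $\ell^Dk(x)\asymp\omega(v)$ for $|v|\ge C_1$, where we take $C_1>C_0$. This proves (11) in that range.

For $|v|\le C_1$, the bound on $\gamma$ is Lemma 8(d). Replacing $H$ by $H_0+\mu$ in (10), with $1+\Gamma=(1-q_\ell(H_0+\mu))^{-1}$, gives exactly $g_0(x)=(H_0+\mu)^{-1}(x,0)$. In this range the standard Green function bounds are $g_0\asymp(1+|x|)^{-1}$ for $D=3$, and $g_0\asymp\log(2+\ell/(1+|x|))$ for $D=2$. These agree with the right side of (11). Lemmas 7 and 9, with Parseval for the term $\gamma*\bar\varphi_*$, show that $g-g_0$ is $o(1)$ times that right side. ∎

### B.3 The fluctuations

Put
$$\beta(L)=\sum_{1\le k\le L+1}k^{-(D-1)/2},\qquad\varepsilon_L=\frac r\kappa+\kappa^{-D/2}\beta(L).$$
Then $\varepsilon_L\asymp\varepsilon(L\ell)$. For a site $y$, with $v=y/\ell$, define
$$P(b)=1_{\{0\in b\}}+\ell^{D/2}\|\mathbf e_0^{\mathsf T}\Gamma\mathbf 1_b\|,\qquad Q(b)=1_{\{y\in b\}}+\ell^{D/2}\|\mathbf 1_b\Gamma\mathbf e_y\|.$$
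Let $P^+(b),Q^+(b)$ be their sums over the blocks near $b$. Also set
$$\Delta_b=|b|+|v-b|-|v|,\qquad k_b=\min(|b|,|v-b|),\qquad\pi_b=(1+k_b)^{-(D-1)/2}e^{-m\Delta_b/4}.$$

We have $\Delta_b\ge|b|-b\cdot v/|v|$, and likewise from the other endpoint. So the sum of $e^{-c\Delta_b}$ over $k\le k_b<k+1$ is $O((1+k)^{(D-1)/2})$. Moreover $\Delta_b\ge k_b$ when $k_b\ge|v|$. Hence
$$\sum_b\pi_b^2\le C\beta(|v|).\tag{12}$$

**Lemma 11.** Suppose $p\ge2$, $p^2\varepsilon_L\le c$ and $|v|\le L$. Then
$$\|\Gamma(0,y)-\gamma(y)I\|_p\le Cp\sqrt{\varepsilon_L}\,\ell^{-D}\omega(v),\qquad\|P^+(b)Q^+(b)\|_p\le C\pi_b\,\omega(v).$$

*Proof.* **Step 1: weights.** For $0\le L'\le L$, put
$$\tilde\omega(v)=\omega(v)e^{3\alpha(|v|-L')_+},\qquad\Theta(L')=1+\sup_y\frac{\ell^D\|\Gamma(0,y)\|_p}{\tilde\omega(y/\ell)}.$$
By Lemma 8(d), sites with $|y|\ge3L'\ell$ contribute at most $C$ to the supremum. So $\Theta$ is finite and continuous in $L'$, and $\Theta(0)\le C$. Minkowski's inequality gives
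$$\|P(b)\|_p\le C\Theta\tilde\omega(b),\qquad\|Q(b)\|_p\le C\Theta\tilde\omega(v-b).$$
The properties of $\tau$, and the convexity of $s\mapsto(s-L')_+$, give
$$\tilde\omega(v')\le C\tilde\omega(v)\,e^{m(|v|-|v'|)+4\alpha|v-v'|},\tag{13}$$
$$\tilde\omega(b)\tilde\omega(v-b)\le C(1+k_b)^{-(D-1)/2}e^{-(m/2-3\alpha)\Delta_b}\,\tilde\omega(v).\tag{14}$$

**Step 2: decoupling.** Let $V_1,V_2$ be two versions of $V$, possibly with rows deleted. Suppose they differ only in rows and columns belonging to a set $\mathcal B$ of blocks. The resolvent identity and Lemma 8 give the deterministic inequality
$$P_1(b)\le P_2(b)+C\sum_{b'\in\mathcal B}e^{-(m-\alpha)|b-b'|}P_2(b'),\tag{15}$$
and the same inequality for $Q$.

Fix $b$. Let $V^{\rm in}$ keep only the rows in blocks with $|b'|<|b|-C_2$. Let $V^{\rm out}$ keep only those with $|b'|>|b|+C_2$. For a large constant $C_2$, the operator $V^{\rm in}$, the operator $V^{\rm out}$ and the noise in block $b$ are mutually independent. By (15), whatever the noise in block $b$,
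$$P^+(b)\le Z^{\rm in}:=C\sum_{|b'|\ge|b|-C}e^{-(m-\alpha)|b-b'|}P^{\rm in}(b'),$$
$$Q^+(b)\le Z^{\rm out}:=C\sum_{|b'|\le|b|+C}e^{-(m-\alpha)|b-b'|}Q^{\rm out}(b').$$
Now apply (15) in the reverse direction. It bounds $Z^{\rm in}$ and $Z^{\rm out}$ by the same sums with $P,Q$ in place of $P^{\rm in},Q^{\rm out}$, and with rate $m-2\alpha$.

In the first sum $|b|-|b'|\le C$, so (13) gives $\|Z^{\rm in}\|_p\le C\Theta\tilde\omega(b)$.

In the second sum $|v-b'|\ge|v|-|b|-C$. With $s=|b-b'|$, it follows that $|v-b|-|v-b'|\le\min(\Delta_b,s)+C$. Since $m\min(\Delta_b,s)\le7\alpha\Delta_b+(m-7\alpha)s$, (13) gives
$$\|Z^{\rm out}\|_p\le C\Theta\,\tilde\omega(v-b)e^{7\alpha\Delta_b}.$$
Independence, (14) and $10\alpha\le m/4$ now yield
$$\|Z^{\rm in}Z^{\rm out}\|_p\le C\Theta^2\pi_b\,\tilde\omega(v).\tag{16}$$

**Step 3: sensitivity to one block.** Suppose $U,U'$ differ only in block $b$. Then $\Gamma-\Gamma'=(1+\Gamma)(V-V')(1+\Gamma')$. By Lemma 8(b),
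$$\ell^D|(\Gamma-\Gamma')(0,y)|\le C\Lambda_bZ^{\rm in}Z^{\rm out}\|U-U'\|.$$
Here $\Lambda_b=\sqrt r$ for the boundedly many blocks near $0$ or $y$, and $\Lambda_b=\ell^{1-D/2}$ otherwise. This Lipschitz constant does not depend on the noise in $b$.

Reveal the blocks one at a time. Apply Lemma 5 conditionally on all blocks other than $b$, and then use Jensen's inequality and (16). The martingale difference $M_b$ of $\ell^D\Gamma(0,y)$ then satisfies
$$\|M_b\|_p\le C\sqrt{p/\kappa}\,\Lambda_b\Theta^2\pi_b\,\tilde\omega(v).$$
Real martingale differences satisfy $\|\sum M_b\|_p^2\le(p-1)\sum\|M_b\|_p^2$ for $p\ge2$ [23]. Applying this entrywise and using (12), we get for $|v|\le3L'$
$$\ell^D\|\Gamma(0,y)-\gamma(y)I\|_p\le Cp\sqrt{\varepsilon_L}\,\Theta^2\tilde\omega(v).\tag{17}$$

**Step 4: closing the estimate.** By (11) and (17), $\Theta\le C+Cp\sqrt{\varepsilon_L}\,\Theta^2$ for every $L'\le L$. If $p^2\varepsilon_L$ is small, continuity from $L'=0$ forces $\Theta(L)\le C$. At $L'=L$ we have $\tilde\omega(v)=\omega(v)$ for $|v|\le L$, so (16) and (17) give the lemma. ∎

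Define $E_x=\mathbf F(x,0)/g(x)-I$. Compare the two expressions in (10) term by term. Use (7) for the polynomials, and write
$$\Gamma\varphi_*-\gamma\bar\varphi_*=(\Gamma-\gamma)\varphi_*+\gamma(\varphi_*-\bar\varphi_*).$$
Lemmas 6(a), 10 and 11 then give
$$\|E_x\|_p\le Cp\sqrt{\varepsilon(|x|)}\qquad\text{whenever }p\ge2\text{ and }p^2\varepsilon(|x|)\le c.\tag{18}$$

## Appendix C. Proof of the main results

### C.1 The upper bound

*Proof of Lemma 1.* We may assume $\varepsilon\le c$, since otherwise the bound holds by enlarging $C$. A smaller concentric ball is again a lattice patch, so we may also assume
$$N=\max\big(|x|/(1-\delta),\ \sqrt\kappa\log^2\kappa\big).$$
Extend the noise in the patch independently to all of $\mathbb Z^D$. Let $\mathcal A$ be the event that $\chi_z=1$ for all $|z|\le2N$. The condition $\varepsilon\le c$ makes $\log N$ at most a small multiple of $\kappa^{D/2}$. Lemma 8(c) therefore gives $\mathbb P(\mathcal A^c)\le Ce^{-c\kappa^{D/2}}$.

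Let $Y'$ equal $Y$ on $B_N$ and zero elsewhere on $\mathbb Z^D$. Let $\bar Y$ be the largest operator norm of $Y_z$ over $\mathcal V\setminus B_{N-2}$. By (2),
$$HY'=\mathbf e_0M+\mathsf b,$$
where $|M|\le C$, and $\mathsf b$ is supported on $N-1<|z|\le N+1$ with entries $O(\bar Y)$.

We have $Y'=SHY'+TY'$, and hence $(1-T)TY'=TSHY'$. On $\mathcal A$, the operators $T$ and $\bar T+V$ agree on $TY'$. Since $TS=\ell^2\varphi_*(H)$, it follows that $Y'=\mathbf FHY'$. Lemma 8(d) then gives, for $z\in B_N$,
$$Y_z=\mathbf F(z,0)M+O\big(N^Ce^{-(m-\alpha)(N-|z|)/\ell}\,\bar Y\big),\qquad|\mathbf F(z,0)|\le N^Ce^{-(m-\alpha)|z|/\ell}.\tag{19}$$

Apply (19) on the shell $\big||z|-(1-\delta/2)N\big|\le1$, which separates the anchor from $\mathcal V\setminus B_{N-2}$. Because $N/\ell\ge\log^2\kappa$, the factor $e^{-cN/\ell}$ dominates every power of $N$. The maximum principle gives
$$\bar Y\le N^Ce^{-(m-\alpha)(1-\delta/2)N/\ell}+\tfrac12\bar Y.$$
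On the other hand, (11) gives $g(z)\ge N^{-C}e^{-(m+\alpha)(1-\delta)N/\ell}$ for $z\in\{0,x\}$. By the choice of $\alpha$, the error in (19) is at most $\kappa^{-10}g(z)$ at these two sites.

Use $Y_0=I$ to eliminate $M$, and put $s(x)=g(x)/g(0)$. On $\mathcal A\cap\{|E_0|,|E_x|\le\frac12\}$ we obtain
$$Y_x/s(x)=(I+E_x)(I+E_0)^{-1}+O(\kappa^{-9}).\tag{20}$$
For $C\le u\le c/\sqrt\varepsilon$, apply Markov's inequality to (18), with $p$ a small multiple of $u$. Since $\mathbb P(\mathcal A^c)\le Ce^{-c/\sqrt\varepsilon}$, this proves the tail bound. Smaller $u$ are covered by enlarging $C$. The formula for $\log s(x)$ follows from (11). ∎

*Proof of Theorem 2.* For $u\le c/\sqrt\varepsilon$, combine Lemma 1 with (1). The error never exceeds $2\sqrt d$, so larger $u$ are covered by adjusting the constants. ∎

### C.2 The lower bound

*Proof of Theorem 3.* Fix a skew matrix $\Omega$ with $|\Omega|=1$. Suppose $U^s$ has the law of the independent family $U_e\exp(sj_e\Omega)$, where $j$ is real and finitely supported. Differentiating the density gives, for bounded measurable $Z$,
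$$\frac d{ds}\Big|_{s=0}\mathbb EZ(U^s)=\mathbb E[\mathcal S_jZ],\qquad\mathcal S_j=-\kappa\sum_ej_e\operatorname{tr}(U_e\Omega).\tag{21}$$
By (3), $\mathbb E\mathcal S_j=0$ and $\mathbb E\mathcal S_j^2\le C\kappa\|j\|^2$. Write $\mathsf e=\|\Pi(Y_x)-I\|_2$.

**Step 1: the local term.** Choose a real function $h$ with $h_x=1$, $h_0=0$ and $\|\nabla_0h\|^2\le C/r$, supported in the interior of the patch. For $D=3$ take the indicator of $x$. For $D=2$ take a logarithmic cutoff of radius $\sqrt\kappa/2$ around $x$.

Put $O_z=\exp(sh_z\Omega)$ and $U^s_{ij}=O_iU_{ij}O_j^{\mathsf T}$. By conjugation invariance, (21) applies with $j=-\nabla_0h$. By (2), $Y_x(U^s)=O_xY_x(U)$.

The matrix $R^+=\Pi(Y_x)1_{\{\det Y_x>0\}}$ transforms in the same way. By Lemma 1, it equals $\Pi(Y_x)$ except with probability $Ce^{-c/\sqrt\varepsilon}$. The derivative of $\mathbb E\langle\Omega,R^+\rangle$ is therefore $1+O(\sqrt\varepsilon)$. Cauchy–Schwarz in (21) gives
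$$\mathsf e\ge c\sqrt{r/\kappa}-C\varepsilon.\tag{22}$$

**Step 2: one cross-section of the tube.** Suppose $v=x/\ell$ is larger than a constant. By symmetry, assume $v_1=\max_j|v_j|$. For an integer $k$ with $C\le k\le v_1/2$, put
$$h_z=\min(1,(z_1/\ell-k)_+),\qquad O_z=\exp(sh_z\Omega).$$
Call the edges on which $h$ changes the *slab*. Let $\mathcal T_k$ be the set of slab edges within distance $M\sqrt k\,\ell$ of $kx/v_1$, where $M$ is a large constant. Set
$$U^s_{ij}=\begin{cases}O_iU_{ij}O_j^{\mathsf T},&(i,j)\in\mathcal T_k,\\O_iU_{ij}O_i^{\mathsf T},&\text{otherwise}.\end{cases}$$
Then (21) applies with $j=-1/\ell$ on $\mathcal T_k$. The score $\mathcal S_k$ satisfies
$$\mathbb E\mathcal S_k^2\le C_M\,\kappa\,\ell^{D-2}k^{(D-1)/2}.\tag{23}$$

We have $O^{\mathsf T}H(U^s)O=H(\tilde U)$. Here $\tilde U$ differs from $U$ only on the slab edges outside $\mathcal T_k$, by $O(s/\ell)$ on each. Consider
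$$\mathcal D=O^{\mathsf T}(\bar T+V(U^s))O-(\bar T+V(U)).$$
It has three properties.

- Its rows vanish away from the slab, because $O$ is locally constant there.
- Its block norms are $O(s)$. This follows from Lemma 6(b), since $\|\tilde U-U\|=O(s\ell^{D/2-1})$ on each block, and from the fact that conjugating $\bar T$ changes it by $O(s)$ in blockwise Hilbert–Schmidt norm.
- For small $s$, its rows vanish on any block $b$ that is not near a slab edge outside $\mathcal T_k$ and on which all $w_z\le\eta/2$. No truncation acts on these rows, so they are rows of $T(\tilde U)-T(U)$, which are zero.

Let $\mathcal B_b$ be the event that $b$ fails the conditions in the last item. Since $x$ is far from the anchor,
$$\mathbf F(x,0)=\ell^2\sum_y\Gamma(x,y)\varphi_*(H)(y,0),$$
and the last factor does not depend on $s$.

Apply the resolvent identity and let $s\to0$, using Lemma 8(d) for dominated convergence. Then apply Cauchy–Schwarz and the second bound of Lemma 11, with endpoints $x$ and $y$. This gives
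$$\limsup_{s\to0}\frac{\mathbb E|O_x^{\mathsf T}\mathbf F(x,0)(U^s)-\mathbf F(x,0)(U)|}{|s|\,g(x)}\le C\sum_{b\text{ near the slab}}\pi_b\,\mathbb P(\mathcal B_b)^{1/2}.$$
A block near the slab at distance $\rho$ from $kv/v_1$ has
$$\pi_b\le Ck^{-(D-1)/2}e^{-c\min(\rho^2/k,\,\rho)}.$$
With Lemma 8(c), the right side above is at most $Ce^{-cM}+o(1)$. Fix $M$ so that this is below $1/4$. Since $h_x=1$ and $\mathbb EE_x=O(\sqrt\varepsilon)$, (21) yields
$$\mathbb E[\mathcal S_k\langle\Omega,E_x\rangle]\ge\tfrac12.$$

**Step 3: summing the cross-sections.** The scores $\mathcal S_k$ involve disjoint sets of edges, so they are orthogonal. Bessel's inequality and (23) give
$$\mathbb E\langle\Omega,E_x\rangle^2\ge c\,\kappa^{-D/2}\beta(|v|).$$
On the event where (20) holds, (1) gives
$$\langle\Omega,\Pi(Y_x)\rangle=\langle\Omega,E_x\rangle+O(|E_0|+|E_x|^2+\kappa^{-9}).$$
The complementary event has probability at most $Ce^{-c/\sqrt\varepsilon}$. Using (18) with $p=2$ and $p=4$, we obtain
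$$\mathsf e\ge c\sqrt\varepsilon-C\sqrt{r/\kappa}-C\varepsilon.\tag{24}$$
If $|v|$ is bounded, (24) holds trivially, because then $\varepsilon\le Cr/\kappa$.

Adding a large multiple of (22) to (24) gives $\mathsf e\ge c\sqrt\varepsilon-C\varepsilon$. This proves the theorem for small $\varepsilon$. ∎

### C.3 The thresholds

*Proof of Corollary 4.* The conditions in part 1 are equivalent to $\varepsilon(N)\to0$, so they suffice by Theorem 2.

Conversely, suppose $\varepsilon(N)$ stays bounded away from zero along a subsequence. We have $\varepsilon(\sqrt\kappa)\to0$, and $\varepsilon$ changes by $o(1)$ between neighboring sites. So some pose with $\sqrt\kappa\le|x|\le(1-\delta)N$ has $\varepsilon(|x|)$ between two fixed small constants. Theorem 3 bounds its mean squared error from below.

Part 2 follows from Theorems 2 and 3. Part 3 follows from Theorem 2 with $u=C\log N$ and a union bound. ∎
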